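# How much averaging does DPDA-D need? Exact thresholds and false consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

DPDA-D, the primal-dual method of Aybat and Yazdandoost Hamedani for conic constrained consensus optimization, replaces an exact network average by $q_k$ gossip rounds at iteration $k$. We ask which schedules $\{q_k\}$ make it correct. Suppose that the local domains are bounded, a saddle point exists, each round contracts disagreement by a factor $\alpha$, and $q_k$ is nondecreasing. We prove that the averaged iterates solve every such problem on every such network if and only if
$$\sum_{k<K}\ln(1+\alpha^{q_k})\le \tfrac12\ln K+O(1).$$
The rate is always $O(1/K)$ if and only if this sum is bounded. For logarithmic schedules on the wrong side of the threshold, the agents can converge to a common feasible point that maximizes the objective they are minimizing. Strict feasibility moves the critical constant for these schedules from $1/2$ to $1$. A local damping step removes both thresholds.

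## 1 Introduction

Consider agents $\mathcal N=\{1,\dots,N\}$ who communicate over a possibly time-varying graph. Agent $i$ holds a cost $\Phi_i=\rho_i+f_i$ on $\mathbb R^n$, where $\rho_i$ is proper, closed and convex, and $f_i$ is convex with $L_i$-Lipschitz gradient. It also holds a constraint given by a closed convex cone $\mathcal K_i$. Together the agents solve
$$\Phi^*\triangleq\min_x\Big\{\sum_{i\in\mathcal N}\Phi_i(x):\ A_ix-b_i\in\mathcal K_i,\ i\in\mathcal N\Big\}.\tag{1}$$

Algorithm DPDA-D of [1] dualizes the consensus constraint. Its multiplier update calls for a network average, which is approximated by $q_k$ gossip rounds. The vector being averaged contains the multiplier itself. The averaging error is therefore proportional to the multiplier, and it is added back to that multiplier. This feedback raises the question studied here: *how slowly may $q_k$ grow before the method gives wrong answers?*

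### 1.1 Previous Work

Growing numbers of consensus rounds were used in [5] for proximal gradient methods. The analysis in [1] combines this idea with the method of Chambolle and Pock [4]. It bounds the multiplier by $O(k)$, and its estimate (54) gives the ergodic rate $O(1/K)$ when $\sum_k k^2\alpha^{q_k}<\infty$. A logarithmic schedule meets this condition with $(3+\delta)\log_{1/\alpha}k$ rounds. Related methods treat resource sharing [2] and strongly convex problems on directed graphs [3], the latter with $(5+\delta)\log_{1/\alpha}(k+1)$ rounds. All these conditions are sufficient ones. We know of no earlier necessary and sufficient condition.

Proximal and primal-dual iterations with summable errors are classical [6, 7], and our treatment of the summable case uses the same argument. Rates under prescribed error decay appear in [8]. The difficulty here is that the errors are not summable, and their size depends on multipliers that may be unbounded.

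For Lipschitz objectives, a different method based on error feedback and tuned to the network attains the optimal communication complexity [9]. Our lower bounds concern DPDA-D, not all decentralized methods.

**Contribution.** The behavior of DPDA-D is governed by the product $\Pi_K=\prod_{k<K}(1+\alpha^{q_k})$. Under Assumption 1.1, the averaged iterates have infeasibility $O(\Pi_K/K)$ and suboptimality $O(\Pi_K^2/K)$. Two-agent examples turn these bounds into exact criteria for nondecreasing schedules (Theorem 3.3). When $\Pi_K\asymp K^c$, the worst-case behavior is as follows.

| Exponent | Problems with a saddle point | Strictly feasible problems |
|---|---|---|
| $c=0$ | $O(1/K)$ | $O(1/K)$ |
| $0<c\le\frac12$ | $o(K^{2c-1})$, which is sharp | $O(\log K/K)$ |
| $\frac12<c\le1$ | may converge to the worst feasible point | $O(\log K/K)$ |
| $c>1$ | may converge to the worst feasible point | may never reach consensus |

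### 1.2 Preliminary

**Notation.** We write $\mathcal P_S$, $d_S$ and $\sigma_S$ for the projection onto, distance to, and support function of a set $S$, and $\mathcal K^\circ$ for a polar cone. Let $\mathbf x=[x_i]$, $\Phi(\mathbf x)=\sum_i\Phi_i(x_i)$, $A=\operatorname{diag}([A_i])$, $b=[b_i]$, $\mathbf y=(\theta,\mu)$ and $\mathbf z=(\mathbf x,\mathbf y)$. Matrices of order $N$, such as $J=\mathbf 1\mathbf 1^\top/N$, act blockwise. Let
$$Y=\{\mathbf y:\ \theta_i\in\mathcal K_i^\circ\ \forall i,\ J\mu=0\},\qquad \|\mathbf y\|_D^2=\sum_i\frac{\|\theta_i\|^2}{\kappa_i}+\frac{\|\mu\|^2}\gamma .$$

**Assumption 1.1.** Every $\operatorname{dom}\rho_i$ lies in the ball of radius $\Delta<\infty$ about the origin. The function $\Phi(\mathbf x)+\langle\theta,A\mathbf x-b\rangle+\langle\mu,\mathbf x\rangle$ has a saddle point $\mathbf z^*$ on $\mathbb R^{nN}\times Y$. The positive step-sizes satisfy $(1/\tau_i-L_i-\gamma)/\kappa_i>\|A_i\|^2$.

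This assumption is in force throughout. We call (1) *strictly feasible* if some $\hat x$ satisfies $\hat x\in\operatorname{int}\operatorname{dom}\rho_i$ and $A_i\hat x-b_i\in\operatorname{int}\mathcal K_i$ for all $i$.

Fix $B\in[\Delta,\infty]$ and let $\mathcal B=\{\mathbf x:\|x_i\|\le B\ \forall i\}$. Starting from any $\mathbf x^0$ and from $\mathbf y^0=0$, DPDA-D computes
$$\begin{aligned}
x_i^{k+1}&=\operatorname{prox}_{\tau_i\rho_i}\big(x_i^k-\tau_i(\nabla f_i(x_i^k)+A_i^\top\theta_i^k+\mu_i^k)\big),\\
\theta_i^{k+1}&=\mathcal P_{\mathcal K_i^\circ}\big(\theta_i^k+\kappa_i(A_i(2x_i^{k+1}-x_i^k)-b_i)\big),\\
\mu^{k+1}&=\gamma\big(\mathbf r^k-\mathcal P_{\mathcal B}(W^k\mathbf r^k)\big),\qquad \mathbf r^k=\mu^k/\gamma+2\mathbf x^{k+1}-\mathbf x^k .
\end{aligned}\tag{2}$$
Here $W^k$ is the product of the $q_k\ge1$ weight matrices used at iteration $k$. In [1], $B$ is finite. Taking $B=\infty$ omits the projection.

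**Definition 1.** An *$\alpha$-network*, $0<\alpha<1$, is a sequence of doubly stochastic weight matrices $V$ with $\|V-J\|\le\alpha$. We put $\varepsilon_k=\alpha^{q_k}$ and $\Pi_K=\prod_{k<K}(1+\varepsilon_k)$.

On an $\alpha$-network,
$$W^k\mathbf 1=\mathbf 1,\qquad\|W^k-J\|\le\varepsilon_k.\tag{3}$$
Lemma 1.2 and Theorems 3.1, 3.2 and 4.1 use only (3), with arbitrary numbers $\varepsilon_k$. They therefore also cover the intermittently connected networks of [1], for which $\varepsilon_k$ is a constant multiple of $\alpha^{q_k}$.

We measure the error of $\bar{\mathbf x}^K=\frac1K\sum_{k=1}^K\mathbf x^k$ by $E_K=|\Phi(\bar{\mathbf x}^K)-\Phi^*|+\mathcal V(\bar{\mathbf x}^K)$, where
$$\mathcal V(\mathbf x)\triangleq\Big(\gamma\|\mathbf x-J\mathbf x\|^2+\sum_i\kappa_id^2_{\mathcal K_i}(A_ix_i-b_i)\Big)^{1/2}
=\max_{\mathbf y\in Y,\ \|\mathbf y\|_D\le1}\langle\theta,A\mathbf x-b\rangle+\langle\mu,\mathbf x\rangle .$$
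The saddle point property gives
$$\Phi(\mathbf x)-\Phi^*\ge-\|\mathbf y^*\|_D\,\mathcal V(\mathbf x).\tag{4}$$

Let $\mathcal C=\{\mathbf x\in\mathcal B:J\mathbf x=\mathbf x\}$. Then $\mathbf z^*$ is also a saddle point of
$$\mathcal L(\mathbf x,\mathbf y)=\Phi(\mathbf x)+\langle\theta,A\mathbf x-b\rangle+\langle\mu,\mathbf x\rangle-\sum_i\sigma_{\mathcal K_i}(\theta_i)-\sigma_{\mathcal C}(\mu).$$
By the step-size condition, the two forms below are positive definite, and the sum in the first is nonnegative:
$$\begin{aligned}
\|\mathbf z\|_Q^2&=\tfrac1\gamma\|\mu-\gamma\mathbf x\|^2+\sum_i\Big[(\tfrac1{\tau_i}-\gamma)\|x_i\|^2-2\langle A_ix_i,\theta_i\rangle+\tfrac1{\kappa_i}\|\theta_i\|^2\Big],\\
\|\mathbf z\|^2_{\bar Q}&=\|\mathbf z\|_Q^2-\sum_iL_i\|x_i\|^2 .
\end{aligned}\tag{5}$$
Exact averaging would produce $\lambda^{k+1}=\gamma(\mathbf r^k-\mathcal P_{\mathcal B}(J\mathbf r^k))$ in place of $\mu^{k+1}$. Put $\tilde{\mathbf y}^{k+1}=(\theta^{k+1},\lambda^{k+1})$ and $\tilde{\mathbf z}^{k+1}=(\mathbf x^{k+1},\tilde{\mathbf y}^{k+1})$.

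**Lemma 1.2.** For any $\mathbf z^k$ and all $\mathbf z$,
$$\mathcal L(\mathbf x^{k+1},\mathbf y)-\mathcal L(\mathbf x,\tilde{\mathbf y}^{k+1})\le\tfrac12\|\mathbf z^k-\mathbf z\|_Q^2-\tfrac12\|\tilde{\mathbf z}^{k+1}-\mathbf z\|_Q^2-\tfrac12\|\tilde{\mathbf z}^{k+1}-\mathbf z^k\|_{\bar Q}^2.\tag{6}$$
Moreover,
$$\|\mu^{k+1}-\lambda^{k+1}\|\le\varepsilon_k\|\lambda^{k+1}\|.\tag{7}$$

*Proof.* Inequality (6) is the one-step estimate of [4], in the form of [1, Lemma 5.1]. For (7), note that $\mathcal P_{\mathcal B}$ is nonexpansive, $W^k-J=(W^k-J)(I-J)$, and $\gamma(I-J)\mathbf r^k=(I-J)\lambda^{k+1}$. ∎

Sections 2 and 3 treat static and time-varying networks, and Section 4 gives the damped method. The remaining proofs are in the appendix.

## 2 Static Network Topology

When $B=\infty$, the update is $\mu^{k+1}=\lambda^{k+1}-(W^k-J)\lambda^{k+1}$. A positive eigenvalue of $W^k-J$ shrinks the multiplier, and a negative one amplifies it. On a static network this makes the parity of $q_k$ matter.

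**Theorem 2.1.** Let $B=\infty$, and let every round use the same symmetric doubly stochastic $V$ with $\|V-J\|\le\alpha$.

(i) If every $q_k$ is even, then $E_K=O\big((1+\sum_{k<K}\varepsilon_k)/K\big)$. Hence $E_K\to0$ whenever $q_k\to\infty$.

(ii) Let $N=2$ and $V=J-\alpha(I-J)$. If every $q_k$ is odd and $\sum_k1/\Pi_k<\infty$, there are a strictly feasible problem and an initial point for which the agents stay at two distinct points for all $k\ge1$.

**Remark 2.1.** Take odd $q_k\ge3$ with $q_k\to\infty$ and $q_k=o(\log k)$. Then (ii) applies, and performing one round *fewer* at every iteration cures the failure.

## 3 Dynamic Network Topology

When the weights vary, parity no longer controls the sign of the error, and the errors can compound. Define
$$c_0=\|\mu^*\|/\sqrt\gamma+2\Delta\sqrt{\gamma N},\qquad\Lambda=\|\mathbf z^0-\mathbf z^*\|_Q+c_0.$$

**Theorem 3.1.** Under (3), for all $K\ge1$,
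$$\mathcal V(\bar{\mathbf x}^K)\le\frac{2\Lambda\Pi_K}K,\qquad
|\Phi(\bar{\mathbf x}^K)-\Phi^*|\le\frac{\Lambda^2\Pi_K^2}{2K}+\frac{2\Lambda\|\mathbf y^*\|_D\Pi_K}K .$$
If $\Pi_K\to\infty$, then $E_K=o(\Pi_K^2/K)$. If $\Pi_K$ is bounded, then $\mathbf z^k$ converges to a saddle point of $\mathcal L$.

**Theorem 3.2.** Suppose that (3) holds, (1) is strictly feasible, $\varepsilon_k\to0$ and $\sum_k1/\Pi_k=\infty$. Then $\{\mathbf z^k\}$ is bounded and $E_K=O\big((1+\sum_{k<K}\varepsilon_k)/K\big)$.

Our main result shows that these conditions are exact. An *instance* consists of a problem and step-sizes satisfying Assumption 1.1 with $\Delta\le B$, an initial point, and an $\alpha$-network.

**Theorem 3.3.** Fix $\alpha\in(0,1)$, $B\in[4,\infty]$ and a nondecreasing schedule $\{q_k\}$.

(a) $E_K=O(1/K)$ on every instance if and only if $\Pi_K=O(1)$. The same condition characterizes convergence of $\{\mathbf z^k\}$ on every instance.

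(b) $E_K\to0$ on every instance if and only if $\Pi_K=O(\sqrt K)$.

(c) For $B=\infty$, $E_K\to0$ on every strictly feasible instance if and only if $\sum_k1/\Pi_k=\infty$.

A nondecreasing schedule has *exponent* $c>0$ if $\sum_{k<K}\varepsilon_k=c\ln K+O(1)$. Monotonicity then gives $\varepsilon_k=O(1/k)$, and so $\Pi_K\asymp K^c$. For example, for $\beta>0$,
$$q_k=\max\Big\{1,\Big\lceil\log_{1/\alpha}\frac{k+1}\beta\Big\rceil\Big\}\quad\text{has exponent}\quad c=\frac{\beta(1-\alpha)}{\ln(1/\alpha)},$$
because each large value $q$ is taken $\beta(1-\alpha)\alpha^{-q}+O(1)$ times.

**Theorem 3.4.** Fix $\alpha\in(0,1)$, $B\in[4,\infty]$ and a schedule with exponent $c>0$.

(i) If $c\le\frac12$, then $E_K=o(K^{2c-1})$ on every instance. For every positive sequence $\omega_K\to0$, some instance has $\Phi(\bar{\mathbf x}^K)-\Phi^*\ge\omega_KK^{2c-1}$ for infinitely many $K$.

(ii) If $c>\frac12$, there is an instance in $\mathbb R^3$, with a linear objective and truncated power cones as local domains, on which every $x_i^k$ converges to the same non-optimal point. This point maximizes the objective over the feasible set. Moreover, $\mathbf z^{k+1}-\mathbf z^k\to0$ and $\mu^k-\lambda^k\to0$.

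(iii) If $c\le1$, then $E_K=O(\log K/K)$ on every strictly feasible instance. If $c>1$, there is a strictly feasible instance on which the agents stay at two distinct points for all $k\ge1$.

The examples have two agents and symmetric weights bounded away from zero. They exist for any $\gamma$ and $\tau_i=\tau$ with $\gamma\tau<1$. Those in (ii) and (iii) can also be realized with four agents and positive semidefinite weight matrices.

**Remark 3.1.** In (ii), disagreement, infeasibility, averaging errors and successive differences all vanish, so a stopping test based on them accepts the wrong point. One extra round per iteration multiplies $c$ by $\alpha$. Success and failure are thus separated by a bounded number of rounds per iteration.

**Remark 3.2.** For strictly feasible problems and finite $B$, we locate the threshold only among schedules that have an exponent. When $\Pi_K$ is unbounded, our positive results concern the averages and not the last iterate.

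## 4 Damping the Multiplier

The compounding can be stopped locally. Given $\eta_k\in[0,1]$, replace the last update in (2) by
$$\mu^{k+1}=(1-\eta_k)\,\gamma\big(\mathbf r^k-\mathcal P_{\mathcal B}(W^k\mathbf r^k)\big).\tag{8}$$
This is the familiar device of dual regularization; see, e.g., [10, 11].

**Theorem 4.1.** Suppose that (3) holds and $\eta_k\ge2\varepsilon_k$ for all large $k$. Then the method with (8) satisfies $E_K=O\big((1+\sum_{k<K}\eta_k)/K\big)$.

In particular, if $q_k\to\infty$ at any speed, the choice $\eta_k=1/q_k$ gives $E_K\to0$ on every instance, without knowledge of $\alpha$.

## 5 Appendix

### 5.1 Proof of Theorem 3.1

Let $R_k=\|\mathbf z^k-\mathbf z^*\|_Q$, $\tilde R_k=\|\tilde{\mathbf z}^{k+1}-\mathbf z^*\|_Q$ and $D_k=R_k^2-\tilde R_k^2$. Inequality (6) at $\mathbf z^*$ gives $D_k\ge\|\tilde{\mathbf z}^{k+1}-\mathbf z^k\|^2_{\bar Q}\ge0$.

By (5), $\|\lambda^{k+1}-\mu^*-\gamma(\mathbf x^{k+1}-\mathbf x^*)\|\le\sqrt\gamma\tilde R_k$. Hence $\|\lambda^{k+1}\|\le\sqrt\gamma(\tilde R_k+c_0)$, and (7) yields
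$$\|\mathbf z^{k+1}-\tilde{\mathbf z}^{k+1}\|_Q\le\varepsilon_k(\tilde R_k+c_0),\qquad R_{k+1}+c_0\le(1+\varepsilon_k)(\tilde R_k+c_0).\tag{9}$$
Thus $\Lambda_k=(R_k+c_0)/\Pi_k$ is nonincreasing, with $\Lambda_0=\Lambda$. Also
$$D_k\le(R_k+c_0)^2-(\tilde R_k+c_0)^2\le\Pi_k^2(\Lambda_k^2-\Lambda_{k+1}^2),$$
and therefore
$$\sum_{k\ge0}D_k/\Pi_k^2\le\Lambda^2.\tag{10}$$

Put $S_K=\|\sum_{k<K}(\mathbf z^k-\tilde{\mathbf z}^{k+1})\|_Q$. Since $\sum_{k<K}\varepsilon_k\Pi_k=\Pi_K-1$, (9) gives
$$S_K\le R_0+R_K+\sum_{k<K}\varepsilon_k(\tilde R_k+c_0)\le2\Lambda\Pi_K.\tag{11}$$
For any $\mathbf z$,
$$\tfrac12\|\mathbf z^k-\mathbf z\|_Q^2-\tfrac12\|\tilde{\mathbf z}^{k+1}-\mathbf z\|_Q^2=\tfrac12D_k+\langle\mathbf z^k-\tilde{\mathbf z}^{k+1},\mathbf z^*-\mathbf z\rangle_Q.\tag{12}$$
Sum (6) at $\mathbf z=(\mathbf x^*,\mathbf y)$ with $\mathbf y\in Y$. Using $\mathcal L(\mathbf x^*,\cdot)\le\Phi^*$ and convexity, we obtain
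$$K\big(\mathcal L(\bar{\mathbf x}^K,\mathbf y)-\Phi^*\big)\le\tfrac12\sum_{k<K}D_k+S_K\|\mathbf y-\mathbf y^*\|_D .$$
First let $\mathbf y$ tend to infinity along rays of $Y$. Then take $\mathbf y=0$ and use (4). This gives
$$K\,\mathcal V(\bar{\mathbf x}^K)\le S_K,\qquad K|\Phi(\bar{\mathbf x}^K)-\Phi^*|\le\tfrac12\sum_{k<K}D_k+S_K\|\mathbf y^*\|_D.\tag{13}$$
The two bounds follow from (10), (11) and (13). If $\Pi_K\to\infty$, Kronecker's lemma and (10) give $\sum_{k<K}D_k=o(\Pi_K^2)$, so $E_K=o(\Pi_K^2/K)$.

If $\Pi_K$ is bounded, then $\{\mathbf z^k\}$ is bounded, $D_k\to0$, and the errors in (9) are summable. A cluster point $\hat{\mathbf z}$ is a fixed point of the continuous map $\mathbf z^k\mapsto\tilde{\mathbf z}^{k+1}$, hence a saddle point by (6). The increases of $\|\mathbf z^k-\hat{\mathbf z}\|_Q$ are then summable, so $\mathbf z^k\to\hat{\mathbf z}$. ∎

### 5.2 Proof of Theorem 3.2

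Below, $C$ denotes constants independent of $k$. Choose $r>0$ such that, on $\|x_i-\hat x\|\le r$, each $\Phi_i$ is bounded and $\mathcal K_i$ contains the ball of radius $r$ about $A_ix_i-b_i$.

Take $\mathbf x=\mathbf 1\otimes\hat x-r\lambda^{k+1}/\|\lambda^{k+1}\|$, omitting the shift if $\lambda^{k+1}=0$. Since $\mathbf 1\otimes\hat x\in\mathcal C$ and $\theta_i^{k+1}\in\mathcal K_i^\circ$,
$$\mathcal L(\mathbf x,\tilde{\mathbf y}^{k+1})\le C-r\|\tilde{\mathbf y}^{k+1}\|.$$
Apply (6) and (12) at $\mathbf z=(\mathbf x,\mathbf y^*)$, and use $\mathcal L(\mathbf x^{k+1},\mathbf y^*)\ge\Phi^*$. As $\mathbf z^*-\mathbf z$ is bounded, the negative $\bar Q$-term absorbs the inner product in (12) up to a constant. Hence $r\|\tilde{\mathbf y}^{k+1}\|\le D_k/2+C$.

Because $\mathbf x^{k+1}$ is bounded, it follows that $D_k\ge4\delta\tilde R_k-C$ for some $\delta>0$. In particular $R_k\ge\tilde R_k+\delta$ whenever $\tilde R_k$ is large. By (9), there is a constant $\bar\varrho$ such that $\varrho_k=R_k+c_0$ satisfies
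$$\varrho_{k+1}\le(1+\varepsilon_k)\max\{\bar\varrho,\ \varrho_k-\delta\}.$$

Suppose $\varrho_k>\bar\varrho+\delta$ for all large $k$. Then $\varrho_{k+1}/\Pi_{k+1}\le\varrho_k/\Pi_k-\delta/\Pi_k$, which contradicts $\sum1/\Pi_k=\infty$. So $\varrho_k\le\bar\varrho+\delta$ infinitely often. Once $\varepsilon_k\bar\varrho\le\delta$, this inequality passes from $k$ to $k+1$. Thus $R_k$ is bounded.

By (9) and (11), both $S_K$ and $\sum_{k<K}D_k\le R_0^2+\sum_{k<K}(R_{k+1}^2-\tilde R_k^2)$ are now $O(1+\sum_{k<K}\varepsilon_k)$. Apply (13). ∎

### 5.3 Proof of Theorems 2.1(i) and 4.1

Write $\mu'=\mu^{k+1}$ and $\lambda=\lambda^{k+1}$. In the setting of Theorem 2.1(i), put $\eta_k=\varepsilon_k$. We claim that in both settings, for all large $k$ and all $\xi$,
$$\|\mu'-\xi\|^2-\|\lambda-\xi\|^2\le5\eta_k\|\xi\|^2.\tag{14}$$

In Theorem 2.1(i), $\mu'=\lambda-F\lambda$, where $F=(V-J)^{q_k}$ satisfies $0\preceq F\preceq\varepsilon_kI$. Since $F^2\preceq F$, the left side of (14) is at most $-\langle F\lambda,\lambda\rangle+2\langle F\lambda,\xi\rangle\le\langle F\xi,\xi\rangle$.

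In Theorem 4.1, (7) gives $\mu'=(1-\eta_k)(\lambda+e)$ with $\|e\|\le\eta_k\|\lambda\|/2$. Thus $\|\mu'\|^2\le(1-\eta_k/2)\|\lambda\|^2$ and $\|\mu'-\lambda\|\le\frac32\eta_k\|\lambda\|$. The left side of (14) is at most $\eta_k(3\|\lambda\|\|\xi\|-\frac12\|\lambda\|^2)\le\frac92\eta_k\|\xi\|^2$.

Now let $\mathbf z=(\mathbf x^*,\mathbf y)$ with $\mathbf y\in Y$ and $\|\mathbf y\|_D\le\|\mathbf y^*\|_D+1$. Use (5) and (14) with the bounded vector $\xi=\mu+\gamma(\mathbf x^{k+1}-\mathbf x^*)$. For large $k$ this gives
$$\|\mathbf z^{k+1}-\mathbf z\|_Q^2\le\|\tilde{\mathbf z}^{k+1}-\mathbf z\|_Q^2+C\eta_k.$$
The finitely many other indices contribute a constant. Summing (6) and maximizing over $\mathbf y$, we get
$$\Phi(\bar{\mathbf x}^K)-\Phi^*+(\|\mathbf y^*\|_D+1)\mathcal V(\bar{\mathbf x}^K)\le\frac CK\Big(1+\sum_{k<K}\eta_k\Big).$$
Together with (4), this proves both results. ∎

### 5.4 Networks for the lower bounds

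From now on, $\tau_i=\tau$, $\gamma\tau<1$ and the $f_i$ are linear. All constraints are placed in the $\rho_i$, so we take $A_i=0$, $b_i=0$ and $\mathcal K_i=\mathbb R$.

Given $t_k\in[0,\varepsilon_k]$, let $G_K=\prod_{k<K}(1+t_k)$. Two agents can realize
$$W^k=J-t_k(I-J)$$
on an $\alpha$-network. Use $V=J+s(I-J)$, with $s=-t_k/\alpha^{q_k-1}$ in the first round and $s=\alpha$ in the others. All weights are at least $(1-\alpha)/2$.

With four agents we duplicate each of the two agents. Their iterates are unchanged provided that $W^kv=-t_kv$ for $v=\frac12(1,1,-1,-1)$.

**Lemma 5.1.** Let $\zeta\in(0,1)$. For all large $q$ and all $t\in[0,\zeta\alpha^q]$, there are $q$ symmetric positive semidefinite doubly stochastic matrices of order four whose product maps $v$ to $-tv$. Each has $\|V-J\|\le\alpha$ and entries at least $(1-\alpha)/8$.

*Proof.* Fix a plane in $\mathbf 1^\perp$ containing $v$, and let $\eta=\min\{\alpha,1-\alpha\}/4$. For a unit vector $\xi$ in this plane, $V=J+\alpha(I-J)-\eta\xi\xi^\top$ has all the properties required of a factor.

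Let $(e,e')$ be a positively oriented orthonormal basis of the plane, and take $\xi=e\sin\chi-e'\cos\chi$. Then
$$Ve=(\alpha-\eta\sin^2\chi)\,e+\eta\sin\chi\cos\chi\;e'.$$
For large $q$, some $\chi=O(1/q)$ turns $e$ by exactly $\pi/q$, with $\|Ve\|\ge\alpha-O(q^{-2})$. Applying $q$ such matrices in succession maps $v$ to $-(1-O(1/q))\alpha^qv$. To obtain $t$ exactly, replace one factor by $J+s(V-J)$ for a suitable $s\in[0,1]$. ∎

The value $t=0$ is available for every $q$, by taking $V=J$.

### 5.5 A strictly feasible example, and proof of Theorem 2.1(ii)

**Lemma 5.2.** Suppose $\pi_k\triangleq G_k\sum_{l>k}1/G_l$ is finite, and either $B=\infty$ or $\sup_kt_k\pi_k<\infty$. Let both $\Phi_i$ be the indicator of $[-\delta,\delta]$, and let $x_1^0=-x_2^0=1$. If $\delta>0$ is small enough, then $x_1^k=-x_2^k=\delta$ for all $k\ge1$.

*Proof.* Choose $\delta\le\frac14$ with $\delta\pi_0\le\frac12$ and $\delta t_k\pi_k\le B$ for all $k$. By symmetry, $x_2^k=-x_1^k$ and $\mu_2^k=-\mu_1^k$. Let $w^k=-r_1^k$. We prove by induction that $x_1^{k+1}=\delta$ and $w^k\ge\delta\pi_k$.

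For $k=0$, we have $x_1^1=\delta$ and $w^0=1-2\delta\ge\frac12$. Given the claim at $k$,
$$-\mu_1^{k+1}/\gamma=w^k+\min\{t_kw^k,B\}\ge(1+t_k)\delta\pi_k>0.$$
Hence $x_1^{k+2}=\delta$, and $w^{k+1}\ge(1+t_k)\delta\pi_k-\delta=\delta\pi_{k+1}$. ∎

Theorem 2.1(ii) is the case $t_k=\varepsilon_k$, $B=\infty$.

### 5.6 The false consensus construction

Write $x=(u,h)\in\mathbb R^2\times\mathbb R$. For a compact convex set $U\ni0$, let
$$X_\pm=\{(u,h):0\le h\le1,\ \pm u\in hU\}.$$
Let $\rho_1,\rho_2$ be the indicators of $X_+,X_-$, and let $f_i(u,h)=h$. Start from $x_1^0=(1,1,0)=-x_2^0$.

Let $g=\sigma_U$ and $\ell_j(\nu)=\nu_2-4^{-j}\nu_1$. Subscripts on $u$ and $\nu$ denote coordinates. For some $M\ge1$ and positive numbers $a_j$, $j\ge1$, we require:

- **(U1)** Every nonzero $u\in U$ satisfies $-u_2/4\le u_1<0$.
- **(U2)** $a_j(-4^{-j},1)\in U$.
- **(U3)** $g(\nu)\le Ma_j$ whenever $\nu_1\ge1$, $\nu_2\le1$ and $\ell_{j-1}(\nu)\le0$.

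By (U1), the feasible set is $\{0\}\times[0,1]$. The solution is $0$, $\Phi^*=0$, and $\mathbf z^*=0$ is a saddle point. The worst feasible point is $(0,0,1)$.

The multiplier will grow like $G_k$ in an almost fixed direction, and this pushes both agents to height $h=1$. The set $U$ is made so thin near the origin that the direction is corrected too slowly. The idea is related to slowly converging convex gradient flows; cf. [12].

Write $x_1^k=(u^k,h^k)$, and put
$$H_K=\sum_{k=1}^Kh^k,\qquad T_j=\frac{16^{-j}}{8\gamma M^2a_j^2},\qquad C_1=2+\frac{1+2/\tau}\gamma,\qquad C_2=2+\frac4{\sqrt{\gamma\tau}} .$$

**Lemma 5.3.** Let $B\ge4$, $G_k\to\infty$ and $t_kG_k\le1$ for all $k$. There is $r_*>0$, depending only on $\gamma$, $\tau$ and $\{t_k\}$, with the following property. Suppose that $U$ satisfies (U1)–(U3), that $\|u\|\le r_*$ on $U$, and that
$$G_{\lfloor T_j\rfloor}\ge C_24^{j+1}\qquad(j\ge1).\tag{15}$$
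Then $x_2^k=(-u^k,h^k)$, $u^k\to0$, $\|\mu^k\|\asymp G_k$ for large $k$, and for all $j$ and $k$,
$$G_k\ge C_14^j/a_j\ \text{ and }\ H_k\le T_j\quad\Longrightarrow\quad h^{k+1}=1.\tag{16}$$

*Proof.* Fix $l_0$ with $G_{l_0}\ge4C_2$, and let
$$r_*=\min\big\{\tfrac12,\ \tfrac\tau2,\ (2\gamma)^{-1/2},\ (2\gamma G_{l_0})^{-1}\big\}.$$
We analyze $B=\infty$, and check in Step 5 that the projection onto $\mathcal B$ is never active.

*Step 1: reduction.* By symmetry, $x_2^k=(-u^k,h^k)$ and $\mu_1^k=-\mu_2^k=(-m^k,0)$. Writing $x^k=x_1^k$, (2) becomes
$$x^{k+1}=\mathcal P_{X_+}\big(x^k+\tau(m^k,-1)\big),\qquad m^{k+1}=(1+t_k)\big(m^k-\gamma(2u^{k+1}-u^k)\big).\tag{17}$$
In particular,
$$\langle x^k-x^{k+1}+\tau(m^k,-1),\ x-x^{k+1}\rangle\le0\qquad(x\in X_+).\tag{18}$$
Define $\nu^k$ by $m^k=\gamma(G_k\nu^k-u^k)$. Then $\nu^0=(1,1)$ and
$$\nu^{k+1}=\nu^k-\frac{s_k}{G_k}u^{k+1},\qquad s_k=1+\frac{t_k}{1+t_k}\in[1,2].\tag{19}$$
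By (U1), $\nu_1^k\ge1$ is nondecreasing and $\nu_2^k\le1$ is nonincreasing.

We have $\mathcal P_{X_+}(w,-\tau)=0$ whenever $g(w)\le\tau$, and $g(1,1)\le2r_*$. The choice of $r_*$ therefore gives $x^k=0$ and $\nu^k=(1,1)$ for $1\le k\le l_0+1$.

*Step 2: a large multiplier forces $h=1$.* Let $k\ge1$ and suppose $h^{k+1}<1$. For every $v\in U$, the direction $(v,1)$ is feasible for $X_+$ at $x^{k+1}$. So (18) gives
$$\tau(\langle m^k,v\rangle-1)\le\langle x^{k+1}-x^k,(v,1)\rangle\le2.$$
Since $\langle u^k,v\rangle\le1$, this implies $G_kg(\nu^k)\le C_1-1$. Hence, for $k\ge1$,
$$G_kg(\nu^k)\ge C_1\quad\Longrightarrow\quad h^{k+1}=1.\tag{20}$$

*Step 3: $\nu^k$ moves slowly.* For $k\ge1$, (U1) gives $\langle u^k,u^{k+1}\rangle\ge0$. Taking $x=0$ in (18), we get
$$\gamma G_k\langle\nu^k,u^{k+1}\rangle\ge h^{k+1}+\frac{\|x^{k+1}\|^2-\|x^k\|^2}{2\tau}.$$
Fix $l\ge1$. We have $\langle\nu^l,u^{k+1}\rangle\le g(\nu^l)h^{k+1}$ and $\gamma s_k\|u^{k+1}\|^2\le h^{k+1}$. Expanding (19) therefore gives
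$$\|\nu^{k+1}-\nu^l\|^2-\|\nu^k-\nu^l\|^2\le\frac{s_k}{\gamma G_k^2}\Big[\big(2\gamma G_kg(\nu^l)-1\big)h^{k+1}+\frac{\|x^k\|^2-\|x^{k+1}\|^2}\tau\Big].$$
Since $2a-1\le a^2$, the first term contributes at most $2\gamma g(\nu^l)^2h^{k+1}$. For the second term, use $\|x^k\|^2\le2$ and
$$\frac{s_k}{G_k^2}=\frac1{G_k^2}+\frac1{G_k}\Big(\frac1{G_k}-\frac1{G_{k+1}}\Big).$$
Summed over $l\le k<K$ against $\|x^k\|^2-\|x^{k+1}\|^2$, each part contributes at most $2/G_l^2$. This follows by summation by parts for the first and by telescoping for the second. Thus, for $K\ge l\ge1$,
$$\|\nu^K-\nu^l\|^2\le2\gamma\,g(\nu^l)^2H_K+\frac4{\gamma\tau G_l^2}.\tag{21}$$

*Step 4: induction over scales.* We prove by induction on $j$ that
$$H_k\le T_j\quad\Longrightarrow\quad\ell_j(\nu^k)\ge4^{-j}.\tag{22}$$
Note that $\ell_j(\nu^k)\ge\ell_{j-1}(\nu^k)+3\cdot4^{-j}$.

For $j=1$, let $l=l_0+1$. For $j\ge2$, let $l$ be the first index with $\ell_{j-1}(\nu^l)\le0$; if there is none, (22) is immediate. When $j\ge2$, the induction hypothesis gives $l\ge H_l>T_{j-1}$, so $l-1\ge\lfloor T_{j-1}\rfloor$. In both cases, (15), the choice of $l_0$ and (U3) give
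$$G_{l-1}\ge C_24^j,\qquad g(\nu^l)\le Ma_j,\qquad\ell_j(\nu^k)\ge3\cdot4^{-j}\quad(k<l).$$
If $k\ge l$ and $H_k\le T_j$, then (19) and (21) yield
$$\|\nu^k-\nu^{l-1}\|\le Ma_j\sqrt{2\gamma T_j}+\frac{1+2/\sqrt{\gamma\tau}}{G_{l-1}}\le\tfrac12\,4^{-j}+\tfrac12\,4^{-j}.$$
Since $\ell_j$ is $2$-Lipschitz, (22) follows. By (U2), $g(\nu^k)\ge a_j\ell_j(\nu^k)$. The hypothesis of (16) forces $k\ge1$, so (20) and (22) prove (16).

*Step 5: limits.* By (15), $T_j\to\infty$, so (22) shows that $\nu_2^k>0$ for all $k$. By (U1) and (19), $\nu_1^k\le5/4$. Hence $1\le\|\nu^k\|\le2$, which gives $\|\mu^k\|\asymp G_k$. By monotonicity, $\nu^k$ has a limit $\nu^\infty$.

The blocks of $W^k\mathbf r^k$ are $\big(\pm t_k(G_k\nu^k-2u^{k+1}),\ 2h^{k+1}-h^k\big)$. Their norms are at most $\sqrt{3^2+2^2}<4$, so $\mathcal P_{\mathcal B}$ is inactive.

Since $t_kG_k\le1$, we have $G_k\le k+1$. By (19), $\sum_ku_2^{k+1}/G_k\le1$, so $u^k\to0$ along a subsequence. Taking $x=(v,1)$ with $v\in U$ in (18) gives
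$$g(\nu^k)\le\langle\nu^k,u^{k+1}\rangle+O(1/G_k).$$
Along that subsequence we obtain $g(\nu^\infty)=0$, so $\nu_2^\infty=0$ by (U2). The same inequality now shows that every cluster point $u\in U$ of $\{u^k\}$ has $u_1\ge0$. By (U1), $u=0$. ∎

We use two choices of $U$. In both, $\Phi(\bar{\mathbf x}^K)-\Phi^*=2H_K/K$.

**A base with countably many vertices.** Given integers $K_1<K_2<\cdots$, let $M=1$, $a_j=C_14^j/G_{K_j}$, and
$$U=\operatorname{conv}\big(\{0\}\cup\{a_j(-4^{-j},1):j\ge1\}\big).$$
If each $K_j$ is large enough given its predecessors, then $2a_1\le r_*$, the $a_j$ decrease to $0$, and (15) holds. The set $U$ is compact and satisfies (U1) and (U2). It satisfies (U3) because $g=\max\{0,\sup_ia_i\ell_i\}$, where the terms with $i<j$ are nonpositive and the others are at most $a_j$. By (16),
$$H_K\ge\min\{T_j,\ K-K_j\}\quad(K\ge K_j),\qquad T_j=\frac{G_{K_j}^2}{8\gamma C_1^2\,256^j}.\tag{23}$$

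**A power cone.** Suppose $G_k\asymp k^{c'}$ with $c'>\frac12$. Choose an integer $p$ with $c'(2p-2)\ge p+1$. For $a>0$, let
$$U=\{s(-\vartheta,1):0\le\vartheta\le\tfrac14,\ 0\le s\le a\vartheta^p\}.$$
Then $X_+$ is the convex set
$$\{(u,h):\ 0\le h\le1,\ \ 0\le-4u_1\le u_2,\ \ u_2^{p+1}\le a\,h\,|u_1|^p\}.$$
Conditions (U1)–(U3) hold with $a_j=a4^{-pj}$ and $M=4^p$. Indeed, in (U3) only $\vartheta<4^{1-j}$ can give a positive inner product.

Here $T_j$ is a constant multiple of $a^{-2}4^{(2p-2)j}$. Since $2c'>1$, for all small $a$ the set $U$ lies in the ball of radius $r_*$, and
$$G_{\lfloor T_j\rfloor}\ge C_14^{j+1}/a_{j+1}\ge C_24^{j+1}\qquad(j\ge1).$$
For every large $k$, choose $j$ with $C_14^j/a_j\le G_k<C_14^{j+1}/a_{j+1}$. Then $H_k\le k<T_j$, and (16) gives $h^{k+1}=1$. Therefore
$$x_1^k,\ x_2^k\ \longrightarrow\ (0,0,1).\tag{24}$$

### 5.7 Proof of Theorem 3.3

Sufficiency in (a) and (b) follows from Theorem 3.1. In (c), $\sum1/\Pi_k=\infty$ forces the nonincreasing sequence $\varepsilon_k$ to tend to $0$, so Theorem 3.2 applies. Necessity in (c) is Lemma 5.2 with $t_k=\varepsilon_k$.

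For necessity in (a) and (b), define recursively $t_k=\min\{\varepsilon_k,1/G_k\}$. This sequence is nonincreasing, and $G_k\le k+1$. If $t_l=1/G_l$ for some $l\ge1$, then
$$G_l\ge(1+1/G_l)^l\ge2^{l/G_l},\qquad\text{so}\qquad G_l\ge l/\log_2(l+1).$$
Either this happens for infinitely many $l$, or $G_K/\Pi_K$ is eventually constant. In both cases, $G_K$ is unbounded if $\Pi_K$ is, and $G_K^2/K$ is unbounded if $\Pi_K^2/K$ is.

Suppose $\Pi_K$ is unbounded, and use the first choice of $U$. By (23), $H_K\to\infty$, so $KE_K\to\infty$. Also $\|\mu^k\|\to\infty$. This proves (a).

Suppose $\Pi_K^2/K$ is unbounded. We can then choose the $K_j$ so that, in addition, $T_j\ge jK_j$. At $K=jK_j$, (23) gives $H_K/K\ge1-1/j$. Hence $\limsup_K\big(\Phi(\bar{\mathbf x}^K)-\Phi^*\big)=2$, which proves (b). ∎

### 5.8 Proof of Theorem 3.4

The upper bounds follow from Theorems 3.1 and 3.2.

For the examples, choose $c'\in(0,c]$. Let $t_k=0$ for $k<k_0$ and $t_k=(c'/c)\varepsilon_k$ for $k\ge k_0$. Then $G_k\asymp k^{c'}$. If $c'<1$, then $t_kG_k\to0$, and $t_kG_k\le1$ for all $k$ once $k_0$ is large.

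(i) Take $c'=c$ and the first choice of $U$. Choose the $K_j$ so large that also $\omega_{2K_j}\le256^{-j}/j$. By (23) and $2c\le1$, there is a constant $C>0$ with $H_{2K_j}\ge C\,256^{-j}K_j^{2c}$. The claimed lower bound holds at $K=2K_j$ for all large $j$.

(ii) Take $\frac12<c'<\min\{c,1\}$ and the power cone. Convergence to the worst feasible point is (24). Since $u^k\to0$ and $t_k\|m^k\|\to0$, (17) gives $\mu^{k+1}-\mu^k\to0$ and $\mu^{k+1}-\lambda^{k+1}\to0$.

(iii) For $c>1$, take $1<c'<c$. Then $\pi_k=O(k)$ and $t_k=O(1/k)$, so Lemma 5.2 applies for every $B$.

In (ii) and (iii) we have $c'/c<1$, and $q_k\to\infty$. For large $k_0$, Lemma 5.1 therefore realizes the same $t_k$ with four agents and positive semidefinite weight matrices. ∎
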